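# On the Existence of a Common Convex Compatible CLF for Driftless Full-Rank Systems with Convex Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs that combine a control Lyapunov function (CLF) with control barrier functions (CBFs) can create stable equilibria behind obstacles. Reis and Aguiar call a CLF *compatible* with a barrier when this does not happen, and they reshape a quadratic CLF online, one barrier at a time. We ask whether one fixed *convex* CLF can be compatible with all barriers at once. For driftless full-rank systems in dimension $n\ge2$, we prove that it can whenever the obstacles are finitely many disjoint smooth convex bodies that miss the goal. No curvature or spacing condition is needed, and the CLF can be a strongly convex polynomial. Almost every safe trajectory then reaches the goal, provided that the closed loop is locally Lipschitz. Three further results mark the limits of this theorem. Every connected smooth non-convex shape has a finite arrangement of affine copies that defeats all convex CLFs. Some arrangements of ellipsoids force saddles of every index $1,\dots,n-1$ on every convex CLF with nondegenerate equilibria. Finally, for a planar arrangement of a disc and an ellipse of aspect ratio $L$, the least possible degree is of order $\log L$.

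## 1 Introduction

A safety-critical controller has to reach a goal while keeping the state out of an unsafe region. A common design expresses the first requirement by a CLF and the second by CBFs, and reconciles them at each state through a quadratic program (QP) [1]. The CLF constraint is relaxed in this program, so safety is retained but convergence may be lost.

In [2], this controller was shown to have undesirable asymptotically stable equilibria, even with a quadratic CLF and a circular obstacle. The modified QP of [3] removes interior equilibria and some boundary equilibria. In [4], it was proved that the undesirable equilibria do not depend on the CBF chosen for a given safe set, and [5] studies the limit cycles and unbounded trajectories of the related safety filters. In [6], Reis and Aguiar introduced CLF compatibility and studied it for quadratic CLF-CBF pairs, with driftless full-rank or linear dynamics. Their controller computes one Hessian per obstacle and deforms the CLF towards the Hessian of the active barrier. They note that attractors other than equilibria are not excluded.

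The same difficulty is known for artificial potentials. Navigation functions always exist if no convexity is required [7], and they are usually built by deforming the obstacles into balls [8]. In [9], such deformations are combined with CBFs. For convex attractive potentials, the guarantees of [10, 11] require the obstacles to be sufficiently curved relative to the level sets. Flatter obstacles have been handled by changing the control law, through a non-gradient correction for ellipsoids [12] or a hybrid feedback [13].

These results suggest that a convex CLF is too rigid for a cluttered environment: its sublevel sets cannot bend around obstacles, and different obstacles ask for different shapes. To our knowledge, whether this is so has not been examined. For driftless full-rank systems and disjoint, compact, smooth obstacles, this paper establishes the following.

i) Every finite family of convex obstacles missing the goal admits one strongly convex polynomial CLF whose undesirable equilibria are all hyperbolic saddles. In the plane there is exactly one saddle per obstacle (Section 4).

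ii) Among connected shapes, the convex ones are the only ones for which this holds in every arrangement of affine copies (Section 5.1).

iii) For convex CLFs with nondegenerate equilibria, index zero is the only index that can always be avoided, even among ellipsoids (Section 5.2).

iv) No fixed degree suffices, even for two planar ellipses. For an explicit family we determine the least degree up to a constant factor (Section 5.3).

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$ and *smooth* means $C^\infty$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $B_r$ for the closed ball of radius $r$ about the origin, and $s_+=\max(s,0)$. The Hessian of $W$ is $H_W$, and $L_gW=\nabla W^{\mathsf T}g$. A function is *strongly convex* if $H_W\succeq\varepsilon I$ everywhere for some $\varepsilon>0$. The *index* of a quadratic form is its number of negative eigenvalues.

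### 2.2 Support Functions

We use the following facts from [14]. A finite, convex, positively homogeneous function $\sigma$ on $\mathbb R^n$ is the support function $\sigma(\xi)=\max_{x\in K}\langle x,\xi\rangle$ of a unique compact convex set $K$. If $\sigma$ is differentiable at $\xi\ne0$, then $\nabla\sigma(\xi)$ is the unique maximizer. Adding $r\|\xi\|$ to $\sigma$, with $r>0$, replaces $K$ by $K+B_r$, which has a unique outer unit normal at each boundary point. Uniform convergence of support functions on the unit sphere $\mathbb S^{n-1}$ is equivalent to Hausdorff convergence of the sets.

### 2.3 The CLF-CBF Controller

The goal is placed at the origin. The next two assumptions hold throughout.

**Assumption 1 (Driftless Full-Rank System).** The system is $\dot x=g(x)u$, with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $g$ smooth, and $G=gg^{\mathsf T}\succ0$ everywhere.

This is class (i) of [6]. A fully actuated system with drift $f$ reduces to it by the feedback $u=-g^{\mathsf T}G^{-1}f+\bar u$, with the QP applied to $\bar u$.

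**Assumption 2 (Disjoint Obstacles).** The obstacles $\mathcal O_i=\{h_i\le0\}$, $i=1,\dots,N$, are nonempty, compact and pairwise disjoint, and they do not contain the origin. Each $h_i$ is smooth, with $\nabla h_i\neq0$ on $\{h_i=0\}$.

Let $\mathcal O=\bigcup_i\mathcal O_i$, and let $\mathcal C=\mathbb R^n\setminus\operatorname{int}\mathcal O$ be the safe set. At $x\in\partial\mathcal O_i$, define the outer normal, the tangent space and the second fundamental form by
$$\nu(x)=\frac{\nabla h_i}{\|\nabla h_i\|},\qquad T_x=\nu(x)^\perp,\qquad \mathrm{II}_x=\frac{H_{h_i}}{\|\nabla h_i\|}\Big|_{T_x}.$$
If $\mathcal O_i$ is convex, then $\mathrm{II}_x\succeq0$.

**Definition 3 (Convex CLF).** A *convex CLF* is a smooth convex function $V$ with $V(0)=0$ and $V>0$ elsewhere.

Such a function has compact sublevel sets and no critical point other than the origin, so it is a CLF under Assumption 1. The closed loop is $\dot x=f_{cl}(x)=g(x)u^\star(x)$, where
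$$
\begin{aligned}
(u^\star,\delta^\star)=\operatorname*{argmin}_{u,\delta}\ &\tfrac12\|u\|^2+\tfrac12p\delta^2\\
\text{s.t. }\ &L_gV\,u+\gamma(V)\le\delta,\\
&L_gh_i\,u\ge-\alpha(h_i),\quad i=1,\dots,N.
\end{aligned}\tag{1}
$$
Here $p>0$, $\gamma$ is smooth and of class $\mathcal K$, and $\alpha$ is smooth and of extended class $\mathcal K_\infty$, with $\alpha'(0)>0$.

At $x\in\mathcal C$, at most one $h_i$ vanishes. A small multiple of $g^{\mathsf T}\nabla h_i$ (or $u=0$ if none vanishes), together with a large $\delta$, is strictly feasible. Hence $f_{cl}$ is continuous near $\mathcal C$; see [4, Section 3]. It is Lipschitz near any point at which the active constraints have linearly independent gradients in $(u,\delta)$ [15]. The set $\mathcal C$ is forward invariant, because $\dot h_i>0$ whenever $h_i<0$. Stability is always understood relative to $\mathcal C$.

## 3 Equilibrium Points and Convergence

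This section reduces the dynamics to geometry. The description of the equilibria follows [2, 3, 6], and we include a proof in the form needed later.

**Definition 4 (Contact Points).** Let $W$ be $C^2$ near $\partial\mathcal O$, with $\nabla W\ne0$ on $\partial\mathcal O$. A point $x\in\partial\mathcal O$ is a *contact point* of $W$ if $\nabla W(x)$ is a positive multiple of $\nu(x)$. The Hessian of $W|_{\partial\mathcal O}$ at such a point is
$$D_W(x)=H_W(x)|_{T_x}-\|\nabla W(x)\|\,\mathrm{II}_x .$$
The index and nondegeneracy of a contact point are those of $D_W(x)$.

**Lemma 5 (Equilibrium Points).** *Let $V$ be a convex CLF.*

*(i) On $\mathcal C$ we have $\dot V\le0$, with equality only at equilibria.*

*(ii) The equilibria in $\mathcal C$ are the origin and the contact points of $V$.*

*(iii) A nondegenerate contact point of index $j$ is a hyperbolic equilibrium with exactly $j$ unstable eigenvalues. If $j\ge1$, it is unstable relative to $\mathcal C$.*

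**Proof.** The pair $(0,\gamma(V))$ is feasible, so
$$\|u^\star\|^2+p(\delta^\star)^2\le p\gamma(V)^2.\tag{2}$$
If $u^\star\neq0$, then $\dot V\le\delta^\star-\gamma(V)<0$. This proves (i) and shows that the equilibria are the points where $u^\star=0$.

By the KKT conditions, $u^\star=0$ if and only if $p\gamma(V)\nabla V=\sum_i\lambda_i\nabla h_i$ for some $\lambda_i\ge0$ with $\lambda_ih_i=0$. This proves (ii).

At a contact point $x_e\in\partial\mathcal O_i$, exactly the CLF constraint and the $i$-th barrier constraint are active. Their gradients are independent and their multipliers $\lambda_0,\lambda_i$ are positive. Thus, near $x_e$, the field $f_{cl}=G(\lambda_i\nabla h_i-\lambda_0\nabla V)$ is smooth and $\dot h_i=-\alpha(h_i)$. The boundary is therefore locally invariant, and the transverse eigenvalue is $-\alpha'(0)$.

On the boundary, $v^{\mathsf T}G^{-1}f_{cl}=-\lambda_0\langle\nabla V,v\rangle$ for every tangent vector $v$. The tangential linearization at $x_e$ is thus $-\lambda_0A^{-1}D_V(x_e)$, where $A\succ0$ is the form $G^{-1}$ restricted to $T_{x_e}$. Sylvester's law of inertia gives (iii). $\square$

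**Definition 6 (Strict Compatibility and Traps).** A convex CLF is *strictly compatible* if all its contact points are nondegenerate and have index at least one. It has a *trap* if the set $\mathcal S_c=\{x\in\mathcal C:V(x)\le c\}$ is disconnected for some $c$.

Strict compatibility depends only on $V$ and the obstacles, and it passes to every subfamily of obstacles. By Lemma 5, it implies compatibility with each barrier in the sense of [6]: the origin is the only stable equilibrium.

**Proposition 7 (Convergence).** *Let $V$ be a convex CLF.*

*(i) If $V$ is strictly compatible, there are finitely many equilibria in $\mathcal C$, and every trajectory in $\mathcal C$ converges to one of them. If also $f_{cl}$ is Lipschitz on $\mathcal S_c$, then the trajectory from almost every point of $\mathcal S_c$ converges to the origin.*

*(ii) For each $c$, the field $f_{cl}$ is Lipschitz on $\mathcal S_c$ for all sufficiently small $p$. The bound on $p$ can be chosen independently of $c$ if $g$ and $\gamma$ are bounded, $\alpha$ is linear, and the $h_i$ are quadratics with positive definite Hessians.*

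*(iii) If $V$ has a trap, then a set of safe initial states of positive measure fails to converge to the origin. If moreover the equilibria are finite in number, one of the undesirable ones is asymptotically stable. In particular, $V$ is not strictly compatible.*

**Proof.** (i) The contact points are isolated and form a compact set, so there are finitely many. Trajectories are bounded, and $\dot V\to0$ by Barbalat's lemma. Each limit set is therefore a connected set of equilibria, hence a point.

A trajectory converging to a contact point lies, at some integer time $t$, in its local stable manifold, which is a null set. If $f_{cl}$ has Lipschitz constant $\Lambda$ on the invariant set $\mathcal S_c$, its flow satisfies $\|\phi_t(x)-\phi_t(y)\|\ge e^{-\Lambda t}\|x-y\|$ there. Preimages of null sets are then null.

(ii) Take disjoint open neighborhoods $U_i$ of the obstacles. By (2), the $i$-th barrier is inactive wherever $\sqrt p\,\gamma(V)\|L_gh_i\|<\alpha(h_i)$. For small $p$, this holds on $\mathcal S_c\setminus U_i$. Under the additional hypotheses, it holds on $\mathcal C\setminus U_i$. At most one barrier is then active at each point.

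An active barrier has $L_gh_i\neq0$, since otherwise $h_i=0$ and $\nabla h_i=0$. Only the CLF constraint involves $\delta$, so the active gradients are independent. Hence $f_{cl}$ is locally Lipschitz, and thus Lipschitz, on the compact set $\mathcal S_c$.

(iii) Write $\mathcal S_c$ as a disjoint union of nonempty compact sets $\mathcal T$ and $\mathcal T'$, with $0\in\mathcal T'$. Take disjoint open neighborhoods $U$ and $U'$ of them. By compactness, $\mathcal S_{c'}\subset U\cup U'$ for some $c'>c$. The set $\mathcal C\cap U\cap\{V<c'\}$ is forward invariant and has positive measure.

A minimizer of $V$ on $\mathcal T$ is a local minimizer on $\mathcal C$, hence an equilibrium by Lemma 5(i). If the equilibria are finite in number, it is a strict local minimizer and an isolated equilibrium. Lyapunov's theorem then gives asymptotic stability. $\square$

## 4 Existence of Convex Compatible CLFs

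In this section all obstacles are convex. A contact point is unstable when the level set is flatter than the obstacle in at least one direction, and a polytope has a flat direction everywhere except at its vertices. We therefore grow a polytope whose vertices never meet the obstacles, although its edges and faces pass through them. We then round it and use the rounded copies as level sets.

The first lemma deals with obstacles that have flat directions of their own. Call $y\notin\mathcal O$ *generic* if $\mathrm{II}_x(y-x,y-x)>0$ for every $x\in\partial\mathcal O$ with $y-x\in T_x$.

**Lemma 8 (Generic Points).** *Almost every $y\notin\mathcal O$ is generic.*

**Proof.** Consider $\Phi(x,v)=x+v$ on the tangent bundle of $\partial\mathcal O$. Along a curve in this bundle, differentiating $\langle\nu(x),v\rangle=0$ gives
$$\langle\nu(x),\dot x+\dot v\rangle=-\mathrm{II}_x(\dot x,v).$$
If $\mathrm{II}_x(v,v)=0$, then $\mathrm{II}_x(\cdot,v)=0$ by semidefiniteness, so $d\Phi$ is not onto at $(x,v)$. Every non-generic $y\notin\mathcal O$ is thus a critical value of $\Phi$, and Sard's theorem applies. $\square$

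**Lemma 9 (Chain of Vertices).** *There are generic points $y_0,\dots,y_M$, with $M>n$, such that the polytopes $P_j=\operatorname{conv}\{y_0,\dots,y_j\}$ satisfy:*

*(a) $0\in\operatorname{int}P_n$ and $P_n\cap\mathcal O=\emptyset$;*

*(b) $\mathcal O\subset\operatorname{int}P_M$;*

*(c) for $j>n$ and $s\in[0,1]$, either $sy_j\in\operatorname{int}P_{j-1}$ or $sy_j\notin\mathcal O$.*

**Proof.** Choose a small simplex $P_n$ with generic vertices that satisfies (a), and $r>0$ with $B_r\subset P_n$.

The complement of $\mathcal O$ is path connected. Indeed, a segment can be rerouted along the boundaries of slightly enlarged obstacles, and these boundaries are connected because $n\ge2$. Take a path in this complement that starts at $y_n$ and visits every vertex of a simplex containing $\mathcal O$ in its interior. Choose $R,d>0$ so that the path lies in the open set
$$\{y:\|y\|<R,\ \operatorname{dist}(y,\mathcal O)>d\},$$
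and put $\eta=d/R$. Sample the path finely and perturb the samples using Lemma 8. This gives generic points $y_{n+1},\dots,y_M$ in the same open set that satisfy (b) and $\|y_j-y_{j-1}\|<\eta r$.

For $j>n$ we have $y_j\in P_{j-1}+\eta B_r\subset(1+\eta)P_{j-1}$. If $s<1/(1+\eta)$, then $sy_j\in\operatorname{int}P_{j-1}$. Otherwise $\|sy_j-y_j\|\le\eta R=d$, so $sy_j\notin\mathcal O$. $\square$

Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $t>0$, set $y_j(t)=y_j$ if $j\le n$, and $y_j(t)=\theta(t-j+1)y_j$ if $j>n$. The new vertices thus move out from the origin one at a time. For an integer $k\ge4$, define
$$\rho(t,\xi)=\Big(\sum_{j=0}^M\langle y_j(t),\xi\rangle_+^k\Big)^{1/k},\qquad \sigma(t,\xi)=\rho(t,\xi)+\frac tk\|\xi\|.\tag{3}$$
The first expression is an $L^k$ sum of segments in the sense of Firey [16].

By (a), $\rho>0$ for $\xi\neq0$, so $\sigma$ is $C^3$ there. It is convex and positively homogeneous in $\xi$, and $\partial_t\sigma\ge\|\xi\|/k$. Let $K(t)$ be the body with support function $\sigma(t,\cdot)$. As $k\to\infty$, both $\rho$ and $\sigma$ converge uniformly on $[n,M]\times\mathbb S^{n-1}$ to
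$$\sigma_\infty(t,\xi)=\max_j\langle y_j(t),\xi\rangle>0.$$
Consequently, for large $k$,
$$0\in\operatorname{int}K(n),\qquad \mathcal O\subset\operatorname{int}K(M)\setminus K(n).\tag{4}$$

**Lemma 10 (Convex Sweep).** *For all large $k$, there is a $C^2$ function $\tau$ on a neighborhood of the shell $K(M)\setminus\operatorname{int}K(n)$, equal to $t$ on $\partial K(t)$, such that:*

*(i) $\nabla\tau\ne0$, and $H_\tau$ is positive definite on $\nabla\tau^\perp$;*

*(ii) $D_\tau(x)$ has a negative eigenvalue at every contact point $x$ of $\tau$.*

**Proof.** (i) Let $X(t,\xi)=\nabla_\xi\sigma(t,\xi)$ on $(0,\infty)\times\mathbb S^{n-1}$. By Section 2.2, $X(t,\cdot)$ is a bijection onto $\partial K(t)$. The bodies depend continuously on $t$, and $K(t)\subset\operatorname{int}K(t')$ for $t<t'$. Hence $X$ is injective and its image contains the shell.

The derivative of $X$ in $\xi$ is the operator $\mathcal R=\nabla^2_\xi\sigma|_{\xi^\perp}$. It maps $\xi^\perp$ to itself and satisfies $\mathcal R\succeq(t/k)I$. Also, $\langle\partial_tX,\xi\rangle=\partial_t\sigma>0$. So $X$ is a $C^2$ diffeomorphism onto an open set. Write its inverse as $(\tau(x),\xi(x))$.

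Differentiating $\langle x,\xi(x)\rangle=\sigma(\tau(x),\xi(x))$ gives $\nabla\tau=\xi/\partial_t\sigma$. For $v\perp\xi$ we have $d\tau(v)=0$, and hence $d\xi(v)=\mathcal R^{-1}v$. Therefore
$$H_\tau|_{\xi^\perp}=\|\nabla\tau\|\,\mathcal R^{-1}\succ0.\tag{5}$$

(ii) Suppose that $x$ is a contact point with $D_\tau(x)\succeq0$. Put $t=\tau(x)$ and $\xi=\nu(x)$. By (5), $\mathrm{II}_x\preceq\mathcal R^{-1}$, so
$$\operatorname{tr}(\mathrm{II}_x\mathcal R)\le n-1.\tag{6}$$
Let $a_j=\langle y_j(t),\xi\rangle_+$ and $w_j=(a_j/\rho)^k$, so that $\sum_jw_j=1$. When $a_j>0$, let $Y_j=\rho\,y_j(t)/a_j$. Differentiating (3) in $\xi$, with sums taken over $a_j>0$, we obtain
$$\nabla\rho=\sum_jw_jY_j,\qquad \nabla^2\rho=\frac{k-1}{\rho}\sum_jw_j(Y_j-\nabla\rho)(Y_j-\nabla\rho)^{\mathsf T}.$$
Each $Y_j-\nabla\rho$ lies in $T_x$, because $\langle Y_j,\xi\rangle=\rho=\langle\nabla\rho,\xi\rangle$. Since $\mathcal R\succeq\nabla^2\rho|_{T_x}$ and $\mathrm{II}_x\succeq0$, inequality (6) yields
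$$\sum_jw_j\,\mathrm{II}_x(Y_j-\nabla\rho,\,Y_j-\nabla\rho)\le\frac{(n-1)\rho}{k-1}.\tag{7}$$
Every term on the left is nonnegative.

Assume that such a contact point exists for infinitely many $k$. Pass to a subsequence along which $x\to\bar x\in\partial\mathcal O$, $t\to\bar t\in[n,M]$ and $w_j\to\bar w_j$. Then $\nabla\rho=x-t\xi/k\to\bar x$. Let $J=\{j:\bar w_j>0\}$.

For $j\in J$ we have $a_j/\rho=w_j^{1/k}\to1$. Hence
$$Y_j\to y_j(\bar t),\qquad \langle y_j(\bar t),\nu(\bar x)\rangle=\sigma_\infty(\bar t,\nu(\bar x))>0.\tag{8}$$
For $j\notin J$, the contribution to $\nabla\rho$ has norm $w_j^{1-1/k}\|y_j(t)\|\to0$. It follows that
$$\bar x=\sum_{j\in J}\bar w_j\,y_j(\bar t),\qquad\sum_{j\in J}\bar w_j=1.$$

Let $j\in J$. By (7), the vector $v=y_j(\bar t)-\bar x\in T_{\bar x}$ satisfies $\mathrm{II}_{\bar x}(v,v)=0$. Since $y_j$ is generic, $y_j(\bar t)\ne y_j$. By (8), $y_j(\bar t)\neq0$. Thus $j>n$ and $j-1<\bar t<j$.

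Only one index can satisfy these inequalities, so $J=\{j\}$ and $\bar x=sy_j$ for some $s\in(0,1)$. By (8), $\langle\bar x,\nu(\bar x)\rangle$ is at least the maximum of $\langle\cdot,\nu(\bar x)\rangle$ on $P_{j-1}$. So $sy_j\notin\operatorname{int}P_{j-1}$, while $sy_j\in\mathcal O$. This contradicts Lemma 9(c). $\square$

We can now prove the main result.

**Theorem 11 (Common Convex Compatible CLF).** *Under Assumptions 1 and 2, suppose that every obstacle is convex. Then there is a strongly convex polynomial CLF $V$ that is strictly compatible. It depends only on the obstacles and the goal, so it serves for all admissible $g,h_i,p,\gamma,\alpha$. If $n=2$, each obstacle carries exactly one equilibrium.*

**Proof.** Say that $W$ has property $(\ast)$ if $\nabla W\ne0$ on $\partial\mathcal O$ and $D_W$ has a negative eigenvalue at every contact point. This property survives perturbations that are $C^2$-small near $\partial\mathcal O$. Otherwise, contact points of the perturbed functions with positive semidefinite forms would accumulate at a contact point of $W$ with $D_W\succeq0$.

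**Step 1: a convex function.** Fix $k$ for which (4) and Lemma 10 hold. We use the classical exponential convexification; see [17, 18]. By Lemma 10(i) and compactness, $H_\tau+\Lambda\nabla\tau\nabla\tau^{\mathsf T}\succ0$ on the shell for some $\Lambda>0$. So $e^{\Lambda\tau}$ has positive definite Hessian near the shell.

Define $U=e^{\Lambda\tau}-e^{\Lambda n}$ on the shell and $U=0$ on $K(n)$. Near $\partial K(n)$, this is the maximum of two convex functions. Hence $U$ is locally convex on $K(M)$, and therefore convex. It has the same contact points as $\tau$, with $D_U=\Lambda e^{\Lambda\tau}D_\tau$, so it has $(\ast)$.

If $\Lambda'$ is a Lipschitz constant of $U$, then $\inf_{y\in K(M)}\big(U(y)+\Lambda'\|x-y\|\big)$ is a convex extension of $U$ to $\mathbb R^n$. Convolve it with a nonnegative mollifier of small support, and add $\varepsilon\|x\|^2$ with $\varepsilon>0$ small. By (4), the resulting smooth function $W$ has $(\ast)$ and satisfies
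$$W(0)=0,\qquad\nabla W(0)=0,\qquad H_W\succeq2\varepsilon I.$$

**Step 2: a polynomial.** Choose $R$ with $\mathcal O\subset\operatorname{int}B_R$. Approximate $W$ in $C^2(B_{3R})$ by a polynomial, and subtract the affine Taylor part of that polynomial at the origin. For a close approximation, the result $Q$ has $(\ast)$, and $H_Q\succeq\varepsilon I$ on $B_{3R}$.

The polynomials $E_q=(\|x\|/2R)^{2q}$ tend to zero in $C^2(B_R)$ as $q\to\infty$, and
$$H_{E_q}\succeq\frac{q}{2R^2}\Big(\frac{\|x\|}{2R}\Big)^{2q-2}I.$$
Since $H_Q$ grows polynomially, this bound exceeds $(\|H_Q\|+\varepsilon)I$ outside $B_{3R}$ when $q$ is large. Then $Q+E_q$ is strongly convex on $\mathbb R^n$, has $(\ast)$, and vanishes with its gradient at the origin.

**Step 3: nondegeneracy.** Set $V=Q+E_q+x^{\mathsf T}Sx$, with $S$ symmetric. For $x\in\partial\mathcal O$, the map $S\mapsto2Sx$ is onto $\mathbb R^n$ because $x\ne0$. By parametric transversality, $V|_{\partial\mathcal O}$ is a Morse function for almost every $S$. A small such $S$ preserves $(\ast)$ and strong convexity. Thus $V$ is a strictly compatible CLF.

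**Step 4: the plane.** A maximizer of $V$ on $\mathcal O_i$ is a contact point. If $n=2$, every contact point is a strict local maximum on the closed curve $\partial\mathcal O_i$. Two of them would give two local minima on this curve. At each of these minima, $\nabla V$ would be a negative multiple of $\nu$, so each would minimize $V$ on the convex set $\mathcal O_i$. This contradicts strict convexity. $\square$

**Corollary 12 (Almost Global Convergence).** *With the CLF of Theorem 11, every safe trajectory of the controller (1) converges to the origin or to one of finitely many hyperbolic saddles. If $f_{cl}$ is locally Lipschitz on $\mathcal C$, almost every safe initial state converges to the origin.*

**Proof.** Apply Lemma 5 and Proposition 7(i) with $c=1,2,\dots$ $\square$

By Proposition 7(ii), the Lipschitz hypothesis holds for the ellipsoidal barriers of [6] when $g$ and $\gamma$ are bounded, $\alpha$ is linear and $p$ is small. The controller is the standard QP, without a shape state or switching between CLFs. Limit cycles are excluded for all parameter values.

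## 5 Limits of Convex CLF Compatibility

The first two results of this section rest on a construction that locates, in advance, a finite list of places through one of which every convex CLF must pass a sublevel set.

A *box of rank $\ell$* is a triple $(I,D,R)$. Here $I$ is a set of $\ell$ coordinates, $D\subset\mathbb R^I$ is a product of nondegenerate compact intervals, and $R>0$. Write $x=(b,w)$, where $b$ collects the coordinates in $I$. The *$\kappa$-elongation* of the box is $\{b\in D,\ \|w\|_\infty\le\kappa R\}$. A set $K$ *crosses* the box if, for every $b\in D$, the fiber $\{w:(b,w)\in K\}$ is nonempty and contained in $\{\|w\|_\infty\le R\}$. When $\ell=n$, this just means $D\subset K$.

**Lemma 13 (Unavoidable Boxes).** *Let $2\le\ell\le n$ and $\kappa\ge1$. There are $2^\ell n!/(n-\ell)!$ boxes of rank $\ell$ whose $\kappa$-elongations are pairwise disjoint and miss the origin, such that every convex CLF has a sublevel set crossing one of them.*

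**Proof.** We start from rank one, without requiring disjointness. Take the $2n$ boxes $(\{i\},\pm[1,2],2)$. Given $V$, let $a$ minimize $V$ on $\{\|x\|_\infty=2\}$. The set $\{V\le V(a)\}$ contains the segment $[0,a]$. It lies in $[-2,2]^n$, because $V$ increases strictly along rays. So it crosses one of these boxes.

Now let $(I,D,R)$ be a box of rank less than $n$. Let $b_0$ be the center of $D$, and let $D'$ be $D$ shrunk by one half about $b_0$. Choose $L\ge16R$ with $D\subset[-L,L]^I$. For $j\notin I$ and $s=\pm1$, choose pairwise disjoint products of nondegenerate compact intervals $D_{j,s}\subset D'$. Replace the box by its *children*
$$\big(I\cup\{j\},\ D_{j,s}\times s[L/8,L/4],\ 3L\big).$$
Their elongations are pairwise disjoint and lie in $\{L/8\le\|x\|_\infty\le3\kappa L\}$. If the values of $L$ for different parents differ by factors greater than $24\kappa$, all elongations of the new rank are disjoint.

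Suppose that a sublevel set $K$ of $V$ crosses the parent. Let $z$ minimize $V$ on $\{b=b_0,\ \|w\|_\infty=L\}$, and put $K'=\{V\le V(z)\}$. Since $z\notin K$, we have $V<V(z)$ on $K$. Choose $j\notin I$ and $s$ with $z_j=sL$. We show that $K'$ crosses the corresponding child.

The fiber of $K'$ over $b_0$ lies in $\{\|w\|_\infty\le L\}$. Otherwise, join a point of that fiber outside this cube to a point of $K$ over $b_0$. The segment would meet $\{\|w\|_\infty=L\}$ at a point where $V<V(z)$.

Next, let $(b,w)\in K'$ with $b\in D$. Its midpoint with a point of $K$ over $2b_0-b$ lies in the fiber of $K'$ over $b_0$. Hence $\|w\|_\infty\le2L+R\le3L$.

Finally, let $b\in D'$. Over $b$, the set $K\subset K'$ has a point with $sx_j\le R\le L/8$. The midpoint of $z$ and a point of $K$ over $2b-b_0$ lies in $K'$ over $b$, and has $sx_j\ge(L-R)/2\ge L/4$. By convexity, all intermediate values of $sx_j$ occur. $\square$

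### 5.1 Non-Convex Obstacles

A deep pocket facing away from the goal obviously defeats a convex CLF. The next theorem shows that, up to affine maps, any failure of convexity can do so. This includes shapes with no point at which all principal curvatures are negative.

**Theorem 14 (Characterization of Shapes).** *Let $\Omega\subset\mathbb R^n$ be a compact connected domain with smooth boundary. The following are equivalent.*

*(i) $\Omega$ is convex.*

*(ii) Every finite family of disjoint invertible affine images of $\Omega$ that miss the origin admits a strictly compatible convex CLF.*

*If $\Omega$ is not convex, there is such a family with $12n(n-1)$ members for which every convex CLF has a trap.*

**Proof.** Theorem 11 shows that (i) implies (ii). By Proposition 7(iii), it remains to prove the last assertion.

**Step 1: a triangle.** The interior of $\Omega$ is polygonally connected and not convex. Hence there are points $a_0,a_1,a_2$ such that
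$$\Gamma=[a_0,a_1]\cup[a_0,a_2]\subset\operatorname{int}\Omega,$$
while $[a_1,a_2]$ contains a point $z\notin\operatorname{int}\Omega$. Otherwise, every polygonal path in the interior could be shortened to a segment.

These three points are not collinear. Prolong the two legs slightly beyond $a_1$ and $a_2$, and then translate the whole figure slightly. We may thus assume that $z\notin\Omega$ and that $z$ lies in the relative interior of $\Delta=\operatorname{conv}\{a_0,a_1,a_2\}$.

Apply an affine map so that, in coordinates $(b,w)\in\mathbb R^2\times\mathbb R^{n-2}$, the triangle lies in $\{w=0\}$, with $z=0$ and $a_{1,2}=(1,\pm\frac12)$. After stretching $w$,
$$\Gamma\times[-1,1]^{n-2}\subset\operatorname{int}\Omega,\qquad\big(\{0\}\times[-1,1]^{n-2}\big)\cap\Omega=\emptyset.\tag{9}$$
Choose $\kappa\ge1$ such that $\|w\|_\infty\le\kappa$ on $\Omega$.

**Step 2: the arrangement.** Take the $4n(n-1)$ boxes of rank two from Lemma 13. In the interior of each base $D$, choose an equilateral triangle $b_1,b_2,b_3$ with center $b_0$. Let $A_i$ be the rotation taking $(1,0)$ to the direction of $b_i-b_0$. Place three copies of $\Omega$ by the maps
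$$(b,w)\mapsto(b_i+\varepsilon A_ib,\ Rw).$$
For small $\varepsilon$, their projections lie in three disjoint discs in $D$, and these discs contain the triangles $\Delta_i=b_i+\varepsilon A_i\Delta$. Each copy lies in the elongation of its box. So all copies are disjoint and miss the origin.

**Step 3: the trap.** Given $V$, take a sublevel set $K$ that crosses one of the boxes. In that box, choose $i$ for which $c=\min_wV(b_i,w)$ is largest. Let $x^*=(b_i,w^*)$ attain this minimum, and put $K^*=\{V\le c\}$. Since $K$ meets the fiber over $b_i$, we have $K^*\subset K$. Thus $\|w^*\|_\infty\le R$, and $x^*\in\mathcal C$ by (9).

We have $\nabla V(x^*)=(e,0)$ with $e\ne0$. By convexity,
$$\langle e,b-b_i\rangle\le0\quad\text{for all }(b,w)\in K^*.\tag{10}$$
By the choice of $i$, this applies to the other two vertices of the equilateral triangle. Hence $e$ makes an angle of at most $60^\circ$ with $b_i-b_0$, and
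$$\big\langle e,A_i(1,\pm\tfrac12)\big\rangle\ge\big(\tfrac12-\tfrac{\sqrt3}4\big)\|e\|>0.$$
By (10), no point of $K^*$ lies over the side $b_i+\varepsilon A_i[a_1,a_2]$ of $\Delta_i$. Points of $K^*$ over the other two sides have $\|w\|_\infty\le R$, so they are unsafe by (9).

Therefore $\mathcal S_c\cap(\Delta_i\times\mathbb R^{n-2})$ is both open and closed in $\mathcal S_c$. It contains $x^*$. It lies in the elongation of the box, so it misses the origin. Hence $\mathcal S_c$ is disconnected. $\square$

### 5.2 Unavoidable Saddles

For ellipsoids, a non-convex CLF can always have just one contact point per obstacle, of index $n-1$. To see this, shrink the ellipsoids to balls by a diffeomorphism $\varphi$ supported near them, in the spirit of [8], and take $\|\varphi(x)\|^2$. By Theorem 11, a convex CLF attains the same count in the plane. In higher dimensions this can be impossible.

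**Theorem 15 (Forced Indices).** *For every $n\ge2$, there is a finite family of disjoint ellipsoids missing the origin with the following property. Every convex CLF whose contact points are nondegenerate has a contact point of each index $1,\dots,n-1$.*

**Proof.** It suffices to force one index $\ell-1$, with $2\le\ell\le n$. Indeed, dilations about the origin preserve convex CLFs and indices, so the families for different $\ell$ can be dilated until they are disjoint.

Take the boxes of rank $\ell$ from Lemma 13, with $\kappa=n$. In each base $D$, choose an $\ell$-simplex and a closed ball inside it, with center $b_0$ and radius $r$. Place in the elongation the ellipsoid
$$E=\Big\{\frac{\|b-b_0\|^2}{r^2}+\frac{\|w\|^2}{n^2R^2}\le1\Big\}.$$

Given $V$, let $K$ be a sublevel set crossing one of the boxes, and put $\Sigma=K\cap\partial E$ for that box. Points of $K$ over $D$ satisfy $\|w\|<nR$, so $b\neq b_0$ on $\Sigma$. The map
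$$\pi:\Sigma\to\mathbb S^{\ell-1},\qquad\pi(b,w)=\frac{b-b_0}{\|b-b_0\|},$$
is thus well defined.

Lift the vertices of the simplex to $K$ and interpolate. This gives an affine map $w(b)$ whose graph over the simplex lies in $K$. The set $\{b:(b,w(b))\in E\}$ is a convex body inside the simplex, with $b_0$ in its interior. Its boundary lifts to a sphere in $\Sigma$, which $\pi$ maps homeomorphically onto $\mathbb S^{\ell-1}$. Hence the homology of $\Sigma$ in degree $\ell-1$ is nonzero.

At a critical point of $V|_{\partial E}$ that is not a contact point, the Hessian is $H_V|_{T_x}+\|\nabla V\|\,\mathrm{II}_x\succ0$. So $V|_{\partial E}$ is a Morse function, and all its critical points of positive index are contact points. Its sublevel set $\Sigma$ has the homotopy type of a cell complex with one $j$-cell for each critical point of index $j$ in $\Sigma$ [19, §3]. Some critical point therefore has index $\ell-1\ge1$. $\square$

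### 5.3 Degree of a Compatible CLF

For $L\ge12$, consider the planar obstacles
$$\mathcal O_1=\{x_1^2+(x_2-2)^2\le1\},\qquad\mathcal O_2=\{(x_1-3)^2+x_2^2/L^2\le1\}.\tag{11}$$
Their distances from each other and from the goal are at least one, for every $L$.

**Theorem 16 (Logarithmic Degree).** *Let $d(L)$ be the least degree of a strictly compatible convex polynomial CLF for (11). Then*
$$\tfrac15\ln(L/12)\le d(L)\le5\ln L+3.$$
*The lower bound holds for every convex polynomial CLF without a trap.*

**Proof.** We use a consequence of the extremal property of Chebyshev polynomials [20]. If $\phi$ has degree at most $d$ and $|\phi|\le c$ on $[0,1]$, then
$$|\phi(r)|\le(4|r|+2)^d\,c\quad\text{for all real }r.\tag{12}$$

**Lower bound.** Let $V$ have degree $d$ and no trap, and put $c=V(0,3)$. The connected set $\mathcal S_c$ contains $0$ and $(0,3)$. It therefore meets the line $x_2=2$, at a point with $|x_1|\ge1$. Since $V(0,2)\le c$, convexity gives $V(s,2)\le c$ for some $s=\pm1$.

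Apply (12) along the line through the origin and $(s,2)$. It gives $V\le c_1:=18^dc$ at $(4,8s)$ and at $(-3,-6s)$.

The point $(4,8s)$ is safe, so the connected set $\mathcal S_{c_1}$ contains a point $(3,y)$, necessarily with $|y|\ge L$. The midpoint of $(3,y)$ and $(-3,-6s)$ lies on the $x_2$-axis, at distance at least $L/2-3\ge L/4$ from the origin. Thus $V\le c_1$ on one of the two segments from $0$ to $(0,\pm L/4)$. In either case, (12) gives $V(0,L/4)\le6^dc_1$. By convexity,
$$c=V(0,3)\le\frac{12}{L}V(0,L/4)\le\frac{12}{L}\,108^d\,c.$$
Since $c>0$ and $\ln108<5$, the lower bound follows.

**Upper bound.** Let $2q$ be the least even integer that is at least $5\ln L+1$. Then
$$q\,(3/2)^{2q-1}\ge2L^2.\tag{13}$$
Take
$$V=x_1^2+x_2^2+(x_1/2)^{2q}.$$
Parametrize the two boundaries by $(\sin\varphi,\,2+\cos\varphi)$ and $(3+\cos\varphi,\,L\sin\varphi)$. With $z=\cos\varphi$, the restrictions of $V$ are
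$$F_1=5+4z+4^{-q}(1-z^2)^q,\qquad F_2=(3+z)^2+L^2(1-z^2)+\Big(\frac{3+z}2\Big)^{2q}.$$
On $[-1,1]$ we have $F_1'\ge4-2q4^{-q}>0$ and
$$F_2'=2(3+z)-2L^2z+q\Big(\frac{3+z}{2}\Big)^{2q-1}>0.$$
The last inequality is clear for $z\le0$ and follows from (13) for $z>0$.

Each boundary thus has exactly two critical points, both nondegenerate. At the minima $(0,1)$ and $(2,0)$, the gradient points into the obstacle. The only contact points are the maxima $(0,3)$ and $(4,0)$, which have index one. $\square$

**Example 1.** Let $L=100$. With $V=\|x\|^2$, the point $(4,0)$ is an asymptotically stable equilibrium. There the level circle has curvature $1/4$, while the obstacle has curvature $10^{-4}$. Condition (13) already holds for $q=10$. Adding the single term $(x_1/2)^{20}$ therefore turns this equilibrium into a saddle, and the only other undesirable equilibrium is the saddle at $(0,3)$.

## 6 Conclusion

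For driftless full-rank systems with disjoint smooth convex obstacles, one fixed strongly convex polynomial CLF removes all stable undesirable equilibria of the standard CLF-CBF controller. The need to change the CLF from one obstacle to the next is real for quadratics, and for convex polynomials of any fixed degree, but it disappears when the degree is free. Convexity of the obstacle shape cannot be dropped, and for $n\ge3$ convexity of the CLF can force additional saddles.

The construction uses the positions of all obstacles. It gives no general upper bound on the degree, and it does not cover underactuated systems. Bounding the degree in terms of the geometry, and computing such CLFs by optimization, remain open.
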